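# Rotation-Invariant Learning with Missing Data Reduces to Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be learned from unlimited examples when the learner sees only $k$ of the $d$ attributes of each one. We consider all learning problems on the Euclidean ball with a continuous loss and a compact, rotation-invariant hypothesis class. For $k<d$, such a problem can be solved to arbitrary precision if and only if it can be solved from the moments of degree $k$ in $\mathbf x$ and $\|\mathbf x\|^2$. We also prove approximate versions. For 1-Lipschitz losses, moments of degree $O((k/\delta)\log(d/\delta))$ match any $k$-attribute learner up to an additive $\delta$. For agnostic classification with bounded predictors and $k\le c\sqrt d$, degree $O(k^2\log d)$ matches it up to a constant factor and an additive $2d^{-k}$, with no Lipschitz assumption. In this last result, both the exponent $2$ and the threshold $\sqrt d$ are optimal.

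## 1 Introduction

Training data are often collected under a cap on the number of measurements per subject. A clinical study may be able to enroll many patients while running only a few tests on each. Such a study reveals how small groups of attributes vary together, but it never produces a complete record.

The limited attribute observation model of Ben-David and Dichterman [3] captures this constraint. Examples $(\mathbf x,y)$ with $\mathbf x\in\mathbb R^d$ are drawn from an unknown distribution. The learner sees $y$ and $k$ coordinates of $\mathbf x$ of its choice, and must output a hypothesis with small expected loss on complete examples.

For linear regression with the squared loss, two attributes suffice [8, 12]. Bullins, Hazan and Koren [7] showed that the absolute and hinge losses behave differently. Even with $d-1$ attributes there is a positive *precision limit*, an excess loss that no amount of data removes. They asked for an understanding of such limits for more general functions.

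The squared loss is learnable because its expectation depends on second moments only. More generally, $k$ attributes suffice to estimate every moment of degree $k$. But the learner has access to much more, namely the entire joint law of every $k$ real-valued attributes. This leads to our main question: *does this additional information let a learner do anything that the method of moments cannot?*

If the problem singles out particular coordinates, it does: one attribute suffices to find the median of $x_1$. Many standard problems, however, have no preferred coordinates. Ridge regression, support vector machines, Gaussian kernel methods, networks with Euclidean norm constraints, principal components and Euclidean clustering all have rotation-invariant hypothesis classes. We answer the question for problems with this symmetry.

Our first result is an exact characterization. For $k<d$, the precision limit is zero if and only if the problem can be solved from the moments of degree $k$ in $\mathbf x$ and $\|\mathbf x\|^2$. We assume compactness and continuity, but neither convexity nor linear prediction.

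We then compare positive precision limits. For 1-Lipschitz losses, moments of degree $O((k/\delta)\log(d/\delta))$ come within $\delta$ of the best $k$-attribute learner. Moment-matching constructions therefore become lower bounds for missing data. As an example, two-layer ReLU networks of width $d$ and unit spectral norms need $\widetilde\Theta(\sqrt d)$ attributes per example to reach a small constant precision.

For agnostic classification with bounded predictors, no Lipschitz bound is needed. If $k\le c\sqrt d$, moments of degree $O(k^2\log d)$ match the best $k$-attribute learner up to a constant factor and an additive $2d^{-k}$. A polynomial relation holds in the same range for all bounded losses with dimension-free Rademacher complexity. We complement these results with learners that do beat moments. For one classification problem, $k$ attributes are worth $\Omega(k^2)$ moments. Once $k\gg\sqrt d$, no degree bound depending only on $k$ and $d$ is possible.

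The earlier lower bounds we know of treat specific problems. Bullins et al. [7] use parity distributions. Kou, Wang and Meka [15] determine the sample complexity of margin halfspaces under independent erasures, by matching moments along one direction and adding Gaussian noise in the others. Hiding a moment-matching distribution in a random direction is also a standard route to statistical query lower bounds [10]. Our reductions must handle arbitrary distributions on the ball and produce exactly equal marginals.

We use several known ideas. These include the duality between indistinguishability and approximation [4], symmetrization [16], and the repair of nearly equal marginals [1]. We control low frequencies by moments and high frequencies by noise, a template used recently by Hsieh et al. [13]. A universality theorem for polynomials in a different model, correlational statistical queries, appears in [11].

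## 2 Setup and Statement of Results

Let $d\ge2$ and let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. A *learning problem* consists of a label space $\mathcal Y$ and a hypothesis space $\mathcal W$, both compact metric, and a continuous loss $\ell_w(\mathbf x,y)$ on $\mathcal W\times\mathbb B\times\mathcal Y$. It is *rotation invariant* if for every $w$ and every orthogonal $U$ there is a $w'$ with $\ell_{w'}(\mathbf x,y)=\ell_w(U\mathbf x,y)$ for all $\mathbf x,y$. For a finite signed measure $\mathcal D$ on $\mathbb B\times\mathcal Y$, write

$$L_{\mathcal D}(w)=\int\ell_w\,d\mathcal D,\qquad \Phi(\mathcal D)=\min_wL_{\mathcal D}(w),\qquad \mathcal E_{\mathcal D}(w)=L_{\mathcal D}(w)-\Phi(\mathcal D).$$

The *precision limit* $\mathrm{Att}(k)$ is the infimum of $\sup_{\mathcal D}\mathbb E[\mathcal E_{\mathcal D}(\hat w)]$ over all sample sizes and all algorithms that see the label and at most $k$ attributes of each example. The supremum is over all distributions. Algorithms output $\hat w\in\mathcal W$, and may be randomized, adaptive and computationally unbounded.

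Let $V$ be a linear space of continuous functions on $\mathbb B$ that contains the constants. Two distributions are *$V$-equivalent* if they give the same expectation to $\phi(\mathbf x)\psi(y)$ for all $\phi\in V$ and all continuous $\psi$. The best precision of a learner that is told exactly these expectations is

$$\mathrm{Lim}(V)=\sup_{\mathcal F}\ \inf_{\rho}\ \sup_{\mathcal D\in\mathcal F}\ \mathbb E_{w\sim\rho}[\mathcal E_{\mathcal D}(w)].$$

Here $\mathcal F$ ranges over equivalence classes and $\rho$ over distributions on $\mathcal W$. We use three spaces:

- $\mathcal P_m$, the polynomials of degree at most $m$;
- $\mathcal Q_k$, the polynomials of degree at most $k$ in the $d+1$ quantities $x_1,\dots,x_d,\|\mathbf x\|^2$;
- $\mathcal J_k$, the finite sums of continuous functions of at most $k$ coordinates each.

Set $\mathrm{Mom}(m)=\mathrm{Lim}(\mathcal P_m)$. Since $\mathcal P_k\subseteq\mathcal Q_k\subseteq\mathcal J_k$, Lemma 6 below gives

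$$\mathrm{Att}(k)\le\mathrm{Lim}(\mathcal Q_k)\le\mathrm{Mom}(k).\tag{1}$$

A *classification problem* has $\mathcal Y=\{\pm1\}$, a class of continuous functions $h:\mathbb B\to[-1,1]$ that is compact in the uniform norm, and loss $\frac12(1-yh(\mathbf x))$. This is the error probability of a randomized prediction with mean $h(\mathbf x)$. It equals half the hinge loss and half the absolute loss.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. The norm of a measure is its total variation, and $U\mu$ is the image of $\mu$ under $\mathbf x\mapsto U\mathbf x$. We write $\mu\perp V$ if $\mu$ integrates every member of $V$ to zero. By the Hahn–Banach theorem, the uniform distance $\mathrm{dist}(f,V)$ on $\mathbb B$ equals $\sup\{\int f\,d\mu:\mu\perp V,\ \|\mu\|\le1\}$.

### 2.1 Main Results

Our theorems are converses to (1). The first determines when missing data impose no limit.

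**Theorem 1.** *Let $1\le k<d$. A rotation-invariant learning problem has $\mathrm{Att}(k)=0$ if and only if $\mathrm{Lim}(\mathcal Q_k)=0$. In particular, $\mathrm{Att}(k)=0$ implies $\mathrm{Mom}(2k)=0$.*

For Lipschitz losses, the number of attributes and the number of moments remain close at positive precision.

**Theorem 2.** *Consider a rotation-invariant learning problem whose loss is 1-Lipschitz in $\mathbf x$. If $1\le k\le d$, $0<\delta\le1$ and $m\ge C(k/\delta)\log(d/\delta)$, then*

$$\mathrm{Mom}(m)\le\mathrm{Att}(k)+\delta.$$

**Corollary 3.** *Consider classification with the networks $\mathbf a^\top(W\mathbf x)_+$, where $\|\mathbf a\|\le1$, $W\in\mathbb R^{d\times d}$ and $\|W\|_{\rm op}\le1$. Then $\mathrm{Att}(k)\le C\sqrt d/k$ for all $k\ge1$, and $\mathrm{Att}(k)\ge c$ for $1\le k\le c\sqrt d/\log d$.*

Below $\sqrt d$ attributes, we obtain comparisons that do not depend on any modulus of continuity.

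**Theorem 4.** *Let $k\ge1$, $k\log d\le cd$ and $m\ge Ck^2\log d$.*

*(a) Every rotation-invariant classification problem satisfies*

$$\mathrm{Mom}(m)\le Ce^{Ck^2/d}\,\mathrm{Att}(k)+2d^{-k}.$$

*(b) Let $k\le c\sqrt d$, and consider any rotation-invariant learning problem with $|\ell|\le1$. Suppose that for some $\beta\ge1$, all $N$ and all examples $z_1,\dots,z_N$, we have $\mathbb E\sup_w|\frac1N\sum_i\xi_i\ell_w(z_i)|\le\beta/\sqrt N$, where the $\xi_i$ are independent random signs. Then*

$$\mathrm{Mom}(m)\le C\beta\,\big(\mathrm{Att}(k)+d^{-k}\big)^{1/9}.$$

The last theorem shows how far these comparisons can be improved.

**Theorem 5.** *The following rotation-invariant classification problems exist in every dimension $d\ge2$.*

*(a) For each $m\ge1$, there is a class with $\mathrm{Mom}(m)\ge\frac12$ and with $\mathrm{Att}(k)\le\varepsilon$ whenever $0<\varepsilon\le\frac12$ and $k\ge C\sqrt m\,\varepsilon^{-1}\log(1/\varepsilon)$.*

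*(b) The unit ball of the reproducing kernel Hilbert space of $e^{-\|\mathbf x-\mathbf x'\|^2/\sigma^2}$ has $\mathrm{Att}(k)\le Ce^{-ck^2/d}$ for all $\sigma>0$ and $k\le d$. For each fixed $m$, it has $\liminf_{\sigma\to0}\mathrm{Mom}(m)\ge\frac14$.*

*(c) The class of all 1-Lipschitz functions $\mathbb B\to[-1,1]$ has $\mathrm{Att}(k)\le2\sqrt{1-k/d}$ for $k\le d$, and $\mathrm{Mom}(m)\ge d/(24m)$ for $m\ge d$.*

By (a), the exponent $2$ in Theorem 4(a) is optimal. By (b), a factor $e^{\Theta(k^2/d)}$ is needed there however large $m$ is. By (c), Theorem 2 needs $m=\Omega(k/\delta)$ when $0<\delta=\sqrt{1-k/d}<1/72$.

## 3 Lower Bounds

We first prove the exact characterization, and then the two quantitative reductions. All three rely on the following descriptions of precision limits, which are proved in Appendix A.1. The *gap* of distributions $\mathcal D_1,\dots,\mathcal D_n$ with probability weights $\pi_j$ is

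$$\Phi\Big(\sum_j\pi_j\mathcal D_j\Big)-\sum_j\pi_j\Phi(\mathcal D_j)=\min_w\sum_j\pi_j\mathcal E_{\mathcal D_j}(w).$$

In a rotation-invariant problem, rotating all the distributions by the same $U$ leaves the gap unchanged.

**Lemma 6.** *$\mathrm{Lim}(V)$ is the supremum of the gaps of finite $V$-equivalent families. Moreover, $\mathrm{Att}(k)=\mathrm{Lim}(\mathcal J_k)$.*

**Lemma 7.** *In a classification problem, let $\Delta(V)=\sup_{h,h'}\mathrm{dist}(h-h',V)$. Then $\Delta(V)/4\le\mathrm{Lim}(V)\le\Delta(V)$.*

### 3.1 Lower bounds for arbitrary precision

Call a signed measure $\nu$ on $\mathbb B\times\mathcal Y$ *invisible* if, for some orthogonal $U$, the measure $U\nu$ integrates $\phi(\mathbf x)\psi(y)$ to zero for all $\phi\in\mathcal J_k$ and all continuous $\psi$. The first lemma says that in a learnable problem, invisible measures cannot separate optimal hypotheses. The second identifies the functions that no invisible measure detects.

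**Lemma 8.** *Consider a rotation-invariant problem with $|\ell|\le1$ and $\mathrm{Att}(k)\le\varepsilon\le1$. Let $\nu$ be invisible, and let $M_0,M_1\ge|\nu|$ be measures of mass at most $2$. If $w_0$ minimizes $L_{M_0}$ and $w_1$ minimizes $L_{M_1}$, then*

$$|L_\nu(w_1)-L_\nu(w_0)|\le16\sqrt\varepsilon.$$

**Lemma 9.** *Let $k<d$ and let $f$ be continuous on $\mathbb B$. Suppose $\partial_{\mathbf u_1}\cdots\partial_{\mathbf u_{k+1}}f=0$ in the open ball, in the sense of distributions, for all orthonormal $\mathbf u_1,\dots,\mathbf u_{k+1}$. Then $f\in\mathcal Q_k$.*

Systems of this kind are familiar in conformal geometry [5]. We give a direct proof below.

*Proof of Theorem 1.* One direction is (1). For the other, assume $\mathrm{Att}(k)=0$ and rescale so that $|\ell|\le1$. Fix a distribution $P$ and $0<s\le1$. Let $\sigma$ be the product of the uniform distribution on $\mathbb B$ and the label distribution of $P$. Let $w_0$ minimize the loss under $M_0=P+s\sigma$.

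Take any $Q$ that is $\mathcal Q_k$-equivalent to $P$. Let $w_1$ minimize the loss under $M_1=Q+s\sigma$, and put $f=\ell_{w_1}-\ell_{w_0}$. For orthonormal $\mathbf u_i$, continuous $\psi$, and smooth $\chi$ with compact support in the open ball, consider

$$d\nu=\psi(y)\,\partial_{\mathbf u_1}\cdots\partial_{\mathbf u_{k+1}}\chi(\mathbf x)\,d\sigma.$$

This measure is invisible. Indeed, in an orthonormal basis containing the $\mathbf u_i$, a function of $k$ coordinates is constant along some $\mathbf u_i$, and integrating along that direction gives zero. A small multiple of $|\nu|$ is dominated by $s\sigma$, so Lemma 8 gives $\int f\,d\nu=0$.

By continuity and Lemma 9, $f(\cdot,y)\in\mathcal Q_k$ for every $y$ in the support of the label distribution, with coefficients continuous in $y$. Hence $\int f\,dQ=\int f\,dP$, and so

$$\int f\,dM_1=\int f\,dM_0\ge0.$$

Thus $w_0$ also minimizes $L_{M_1}$, which gives $\mathcal E_Q(w_0)\le2s$. Since $w_0$ does not depend on $Q$, we get $\mathrm{Lim}(\mathcal Q_k)\le2s$. Now let $s\to0$. $\square$

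It remains to prove the two lemmas.

*Proof of Lemma 8.* Put $\mu=M_1-M_0$ and $M_t=M_0+t\mu$. For $0<t<1$, let $w_t$ minimize $L_{M_t}$. The measures $M_t\pm\nu$ are positive and have equal mass at most $2$. After normalization and a rotation they are $\mathcal J_k$-equivalent. Lemma 6 therefore gives

$$\mathcal E_{M_t+\nu}(w_t)+\mathcal E_{M_t-\nu}(w_t)=2\Phi(M_t)-\Phi(M_t+\nu)-\Phi(M_t-\nu)\le4\varepsilon.$$

For $t'=t+1/n$, it follows that

$$|L_\nu(w_{t'})-L_\nu(w_t)|\le L_{M_t}(w_{t'})-L_{M_t}(w_t)+4\varepsilon\le\frac{L_\mu(w_t)-L_\mu(w_{t'})}{n}+4\varepsilon.$$

The second inequality uses the optimality of $w_{t'}$ for $M_{t'}$. Sum over $t=0,\frac1n,\dots,\frac{n-1}n$. The right side telescopes to at most $8/n+4n\varepsilon$. Take $n=\lceil\varepsilon^{-1/2}\rceil$, or let $n\to\infty$ if $\varepsilon=0$. $\square$

*Proof of Lemma 9.* Let $H_n$ be the space of complex homogeneous harmonic polynomials of degree $n$. These spaces are irreducible and pairwise inequivalent under the orthogonal group. The homogeneous polynomials of degree $r$ decompose as $\bigoplus_{2j+n=r}\|\mathbf x\|^{2j}H_n$.

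The polynomials $\prod_{i\le k+1}\mathbf u_i^\top\boldsymbol\xi$ are harmonic and span a nonzero invariant subspace, so they span $H_{k+1}$. This space contains $(\mathbf z^\top\boldsymbol\xi)^{k+1}$ whenever $\mathbf z\in\mathbb C^d$ satisfies $\mathbf z^\top\mathbf z=0$. Hence $\partial_{\mathbf z}^{k+1}f=0$ for all such $\mathbf z$. These vectors span $\mathbb C^d$, so all derivatives of $f$ of order $dk+1$ vanish, and $f$ is a polynomial.

The polynomials killed by all these operators form a graded, rotation-invariant space. This space is therefore a sum of components $\|\mathbf x\|^{2j}H_n$. Each such component contains $(\mathbf x^\top\mathbf x)^j(x_1-ix_2)^n$. With $\mathbf z=\mathbf e_1+i\mathbf e_2$, the value of this polynomial at $\mathbf e_1+t\mathbf z$ is $(1+2t)^{j+n}$. So only components with $j+n\le k$ occur, and these lie in $\mathcal Q_k$. $\square$

To illustrate the theorem, consider the geometric median, with loss $\|\mathbf x-\mathbf w\|$. Place a $\mathrm{Bin}(2k+1,\frac12)$ variable on equally spaced collinear points, and condition it to be even or odd. The two laws share $2k$ moments and have disjoint supports. After adding a small common atom to the left of both, their medians are unique and different. So the geometric median has a positive precision limit for every $k<d$.

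### 3.2 Lower bounds for Lipschitz losses

We start from a family of distributions with equal moments. After adding noise and rotating at random, their marginals on any $k$ coordinates are nearly equal. A small correction then makes them exactly equal.

For a finite signed measure $\mu$ on $\mathbb R^d$, let $\hat\mu(\boldsymbol\zeta)=\int e^{i\boldsymbol\zeta^\top\mathbf x}d\mu$ and

$$F_\mu(R)=\big(\mathbb E_{\mathbf u}|\hat\mu(R\mathbf u)|^2\big)^{1/2},$$

where $\mathbf u$ is a uniformly random unit vector. Let $\mathbf x_S$ be $\mathbf x$ with the coordinates outside $S$ set to zero, and let $\mu_S$ be the image of $\mu$ under this map.

**Lemma 10.** *Let $\mu\perp\mathcal P_m$ be supported on $\mathbb B$, with $\|\mu\|\le1$. If $\lambda\ge1$ and $m\ge2\lambda+30R\min\{1,\sqrt{\lambda/d}\}$, then $F_\mu(R)\le2e^{-\lambda}$.*

**Lemma 11.** *If $U$ is a uniformly random orthogonal matrix and $|S|=k$, then every finite signed measure $\nu$ on $\mathbb R^d$ satisfies*

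$$\mathbb E_U\,|(U\nu)_S|(\mathbb B)\le\Big(\int_0^\infty R^{k-1}F_\nu(R)^2\,dR\Big)^{1/2}.$$

For the correction we use the operator

$$\Pi\nu=\sum_{|T|\le k}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\nu_S.$$

By inclusion–exclusion, $g(\mathbf x)=\sum_T\sum_{S\subseteq T}(-1)^{|T\setminus S|}g(\mathbf x_S)$ for any function $g$. If $g\in\mathcal J_k$, the inner sum vanishes whenever $|T|>k$. So every $\nu$ supported on $\mathbb B$ satisfies

$$\nu-\Pi\nu\perp\mathcal J_k.\tag{2}$$

The sum defining $\Pi\nu$ has at most $(3d)^k$ terms. Each has norm at most $\|\nu_{S'}\|$ for any $S'\supseteq S$ of size $k$.

*Proof of Theorem 2.* It suffices to prove the bound with error $16\delta$ for $\delta\le1/16$. Set

$$\lambda=\lceil C_0k\log(d/\delta)\rceil,\qquad\tau=\frac{\delta}{\sqrt d+\sqrt{2\lambda}},$$

where $C_0$ is a large absolute constant, and assume $m\ge160\lambda/\delta$.

Define a random map $N_U:\mathbb B\to\mathbb B$ as follows. Form $U((1-\delta)\mathbf x+\tau\mathbf g)$, where $\mathbf g$ is standard Gaussian. If this point lies in $\mathbb B$, round each coordinate toward zero to a multiple of $\delta/\sqrt d$. Otherwise return $\mathbf 0$. Gaussian concentration gives $\Pr[\tau\|\mathbf g\|>\delta]\le e^{-\lambda}$, so

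$$\mathbb E\|N_U\mathbf x-U\mathbf x\|\le3\delta+2e^{-\lambda}\le4\delta.\tag{3}$$

*Nearly equal marginals.* Let $\mu\perp\mathcal P_m$ have norm at most $1$, and let $\nu$ be its image under $\mathbf x\mapsto(1-\delta)\mathbf x+\tau\mathbf g$. Then

$$F_\nu(R)=e^{-\tau^2R^2/2}F_\mu((1-\delta)R).$$

Put $R_0=2\sqrt\lambda/\tau$. Since $R_0\min\{1,\sqrt{\lambda/d}\}\le5\lambda/\delta$, Lemma 10 applies for $R\le R_0$. For $R>R_0$ we have $e^{-\tau^2R^2/2}\le e^{-2\lambda}$. In both cases $F_\nu(R)^2\le4e^{-2\lambda}e^{-\tau^2R^2/2}$. For large $C_0$, this gives

$$\int_0^\infty R^{k-1}F_\nu(R)^2\,dR\le4e^{-2\lambda}(2\sqrt k/\tau)^k\le4e^{-\lambda}.$$

The part of $U\nu$ outside $\mathbb B$ has norm at most $e^{-\lambda}$. Inside $\mathbb B$, rounding commutes with $\mathbf x\mapsto\mathbf x_S$. So for $|S|=k$, Lemma 11 gives

$$\mathbb E_U\|(N_U\mu)_S\|\le2e^{-\lambda/2}+2e^{-\lambda}\le4e^{-\lambda/2}.$$

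The measure $\Pi N_U\mu$ is supported on the set $G$ of grid points in $\mathbb B$ with at most $k$ nonzero coordinates. Since $|G|\le(3d^{3/2}/\delta)^k$, a large $C_0$ ensures

$$\mathbb E_U\|\Pi N_U\mu\|\le4(3d)^ke^{-\lambda/2}\le\frac{\delta^2}{2|G|}.\tag{4}$$

*Exactly equal marginals.* Let $\mathcal D_j$ be a finite $\mathcal P_m$-equivalent family with weights $\pi_j$. Its members share a label distribution. Let $P_j^y$ be the conditional law of $\mathbf x$ given $y$, and put $\bar P^y=\sum_j\pi_jP_j^y$. For almost every $y$, we have $P_j^y-\bar P^y\perp\mathcal P_m$.

Set $\kappa_j^y=\Pi N_U(P_j^y-\bar P^y)$, and call $(j,y)$ *good* if $\|\kappa_j^y\|\le\delta/|G|$. By (4) and Markov's inequality, we can fix $U$ so that a random pair $(j,y)$ is good with probability at least $1-\delta$. With $\gamma$ the uniform distribution on $G$, define

$$\tilde P_j^y=\frac1{1+\delta}\begin{cases}N_UP_j^y+(\delta\gamma-\kappa_j^y)&\text{if }(j,y)\text{ is good},\\ N_U\bar P^y+\delta\gamma&\text{otherwise}.\end{cases}$$

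These measures are positive. By (2), they have mass one and their integrals on $\mathcal J_k$ do not depend on $j$. Together with the common label distribution, they define $\mathcal J_k$-equivalent distributions $\tilde{\mathcal D}_j$.

By (3), the 1-Wasserstein distance from $\tilde P_j^y$ to $UP_j^y$ is at most $6\delta$ for good pairs. For the other pairs it is at most $2$. Since the loss is 1-Lipschitz,

$$\sum_j\pi_j\sup_w|L_{\tilde{\mathcal D}_j}(w)-L_{U\mathcal D_j}(w)|\le8\delta.$$

The gaps of the families $\tilde{\mathcal D}_j$ and $U\mathcal D_j$ thus differ by at most $16\delta$. Rotation invariance and Lemma 6 complete the proof. $\square$

*Proof of Lemma 10.* By the symmetry of $\mathbf u$,

$$F_\mu(R)^2=\mathbb E_{\mathbf u}\iint\cos\big(Ru_1\|\mathbf x-\mathbf x'\|\big)\,d\mu(\mathbf x)\,d\mu(\mathbf x').$$

The event $|u_1|>2\sqrt{\lambda/d}$ has probability at most $2e^{-2\lambda}$. Outside it, the argument of the cosine has absolute value at most $a=4R\min\{1,\sqrt{\lambda/d}\}\le m/e^2$.

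The degree-$m$ Taylor polynomial of the cosine is even. It therefore gives a member of $\mathcal P_m$ in $\mathbf x$, which integrates to zero. The remainder is at most $a^{m+1}/(m+1)!\le e^{-m}\le e^{-2\lambda}$. Hence $F_\mu(R)^2\le3e^{-2\lambda}$. $\square$

*Proof of Lemma 11.* Assume the right side is finite, and view $(U\nu)_S$ as a measure on $\mathbb R^k$. Let $v_k\le2^k$ be the volume of the unit ball there. By Plancherel's theorem, $(U\nu)_S$ almost surely has a density, whose expected squared $L^2$ norm is

$$(2\pi)^{-k}kv_k\int_0^\infty R^{k-1}F_\nu(R)^2\,dR.$$

Apply Cauchy–Schwarz and note that $kv_k^2(2\pi)^{-k}\le k(2/\pi)^k\le1$. $\square$

### 3.3 Lower bounds without a Lipschitz assumption

Without a Lipschitz bound, adding noise may change the loss by a constant. We undo the noise by extrapolation. The result is the following approximation theorem, in which

$$[f]_k=\sup_U\mathrm{dist}(f\circ U,\mathcal J_k).$$

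**Theorem 12.** *Let $k\ge1$, $k\log d\le cd$ and $m\ge Ck^2\log d$. Every continuous $f:\mathbb B\to\mathbb R$ satisfies*

$$\mathrm{dist}(f,\mathcal P_m)\le Ce^{Ck^2/d}\,[f]_k+d^{-k}\|f\|_\infty.$$

*Proof of Theorem 4(a).* For hypotheses $h,h'$, rotation invariance and Lemmas 6 and 7 give $[h-h']_k\le4\,\mathrm{Att}(k)$. Apply Theorem 12 to $h-h'$, and then use the upper bound in Lemma 7. $\square$

Part (b) is proved in Appendix A.3. We turn to Theorem 12. By taking $c$ small, we may assume $k\le d/8$.

Let $A_j$ be the Markov kernel

$$\mathbf x\mapsto\rho_j\mathbf x+\sqrt{1-\rho_j^2}\,\|\mathbf x\|\,\mathbf v,\qquad\rho_j=1-\frac{2j}d,$$

where $\mathbf v$ is a uniform unit vector orthogonal to $\mathbf x$. It acts on functions and on measures in the usual way. Let $I$ be the set of integers $j$ with $d/(16k^2)\le j\le d/2$.

**Lemma 13.** *There are real numbers $(a_j)_{j\in I}$ with $\sum_j|a_j|\le K:=Ce^{Ck^2/d}$ such that every continuous $f$ satisfies*

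$$\Big\|f-\sum_{j\in I}a_jA_jf\Big\|_\infty\le(K+1)[f]_k.$$

**Lemma 14.** *Let $1\le\lambda\le d/4$ be an integer and put $R_0=200k\sqrt{d\lambda}$. If $\|\mu\|\le1$ and $\mu$ is supported on $\{\frac1{20}\le\|\mathbf x\|\le1\}$, then for all $j\in I$ and $R>0$,*

$$F_{A_j\mu}(R)\le\min\big\{F_\mu(R),\ Ce^{-\lambda}(R_0/R)^\lambda\big\}.$$

*Proof of Theorem 12.* Take $\lambda=\lceil C_0k\log d\rceil$ with $C_0$ large. The assumption on $k$ gives $\lambda\le d/4$.

First let $\mu$ be as in Lemma 14, and suppose that $F_\mu(R)\le3e^{-\lambda}$ for $R\le R_0$. Fix $j\in I$ and put $\nu=A_j\mu$. Splitting the integral at $R_0\le d^5$ gives

$$\int_0^\infty R^{k-1}F_\nu(R)^2\,dR\le Ce^{-2\lambda}R_0^k.$$

By Lemma 11, some $U$ satisfies

$$\|\Pi U\nu\|\le Cd^{5k}e^{-\lambda}\le\frac{d^{-k}}{2K},$$

where the last step uses $K\le Ce^{Ck}$ and the choice of $C_0$. The measure $U\nu-\Pi U\nu$ has norm at most $2$, and it annihilates $\mathcal J_k$ by (2). Therefore

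$$\Big|\int f\,d\nu\Big|\le2[f]_k+\frac{d^{-k}}{2K}\|f\|_\infty.$$

Combining these bounds with the coefficients of Lemma 13, we obtain

$$\Big|\int f\,d\mu\Big|\le4K[f]_k+\tfrac12d^{-k}\|f\|_\infty.$$

Increasing $C_0$, we may replace $\frac12$ by $\frac13$:

$$\Big|\int f\,d\mu\Big|\le4K[f]_k+\tfrac13d^{-k}\|f\|_\infty.\tag{5}$$

Now let $\mu\perp\mathcal P_m$ be arbitrary, with $\|\mu\|\le1$. The kernels $A_j$ barely move points near the origin, so we handle those points from a different center. For $n$ a large constant multiple of $\lambda$, put

$$q(\mathbf x)=\Pr\big[\mathrm{Bin}(n,\|\mathbf x\|^2)\ge n/200\big].$$

This polynomial has degree at most $2n$ and takes values in $[0,1]$ on $\mathbb B$. By Hoeffding's inequality, $q\le e^{-\lambda}$ for $\|\mathbf x\|\le\frac1{20}$, and $q\ge1-e^{-\lambda}$ for $\|\mathbf x\|\ge\frac1{10}$.

Both $q\mu$ and $(1-q)\mu$ annihilate $\mathcal P_{m-2n}$. Let $\mu_1$ be the restriction of $q\mu$ to $\|\mathbf x\|\ge\frac1{20}$, and let $\mu_2$ be the restriction of $(1-q)\mu$ to $\|\mathbf x\|\le\frac1{10}$. Each restriction removes norm at most $e^{-\lambda}$. Since $R_0\sqrt{\lambda/d}=200k\lambda$ and $m\ge Ck\lambda$, Lemma 10 gives

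$$F_{\mu_i}(R)\le3e^{-\lambda}\qquad(R\le2R_0,\ i=1,2).$$

So (5) holds for $\mu_1$.

For $\mu_2$, substitute $\mathbf x=\frac14\mathbf e_1+\frac12\mathbf z$. The image $\tilde\mu$ of $\mu_2$ is supported on $0.3\le\|\mathbf z\|\le0.7$, and $F_{\tilde\mu}(R)=F_{\mu_2}(2R)$. The function $\tilde f(\mathbf z)=f(\frac14\mathbf e_1+\frac12\mathbf z)$ is defined on $\mathbb B$ and has $[\tilde f]_k\le[f]_k$. So (5) also holds for $\mu_2$. Altogether,

$$\Big|\int f\,d\mu\Big|\le8K[f]_k+\big(\tfrac23d^{-k}+2e^{-\lambda}\big)\|f\|_\infty\le8K[f]_k+d^{-k}\|f\|_\infty.$$

Taking the supremum over $\mu$ proves the theorem. $\square$

We prove Lemma 13 here and defer the Bessel function estimate behind Lemma 14 to Appendix A.2.

*Proof of Lemma 13.* We use two facts about a polynomial $p$ of degree at most $k$.

- If $N\ge2k$ and $|p|\le1$ at $0,1,\dots,N$, then $|p|\le Ce^{Ck^2/N}$ on $[0,N]$ (Coppersmith and Rivlin [9]).
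- If $|p|\le1$ on an interval of length $N$, then $|p|\le e^{2k\sqrt{b/N}}$ within distance $b$ of that interval (Chebyshev's extremal inequality [17]).

The set $I$ spans an interval of length at least $d/4$, and $\min I\le d/(16k^2)+1$. The two facts give

$$|p(0)|\le Ce^{Ck^2/d}\max_{j\in I}|p(j)|.$$

By duality, there are $a_j$ with $\sum_j|a_j|\le K$ and $p(0)=\sum_ja_jp(j)$ for every such $p$.

Fix $\mathbf x$ and an orthonormal basis in which all its coordinates equal $\|\mathbf x\|/\sqrt d$. Let $\mathbf x^{(j)}$ be obtained by changing the signs of a uniformly random set of $j$ coordinates. Suppose $g$ belongs to $\mathcal J_k$ in this basis. Then $g(\mathbf x^{(j)})$ is a polynomial of degree at most $k$ in the indicators of that set. By symmetrization [16], its expectation is a polynomial of degree at most $k$ in $j$. Thus $g(\mathbf x)=\sum_ja_j\mathbb Eg(\mathbf x^{(j)})$. Approximating $f$ by such functions gives

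$$\Big|f(\mathbf x)-\sum_ja_j\mathbb Ef(\mathbf x^{(j)})\Big|\le(K+1)[f]_k.$$

Finally, average the basis over the orthogonal maps that fix $\mathbf x$. The vector $\mathbf x^{(j)}$ has norm $\|\mathbf x\|$, and its inner product with $\mathbf x$ is $\rho_j\|\mathbf x\|^2$. Its averaged law is therefore the one given by $A_j$. $\square$

## 4 Learning Beyond the Method of Moments

We now prove Theorem 5. By Lemmas 6 and 7, a learner with precision arbitrarily close to $2\varepsilon$ exists once every hypothesis is within $\varepsilon$ of $\mathcal J_k$. The approximating functions may be sums of bounded Borel functions of $k$ coordinates, because any $\mu\perp\mathcal J_k$ annihilates these as well. In the other direction, all three classes are closed under negation, so $\mathrm{Mom}(m)\ge\frac12\sup_h\mathrm{dist}(h,\mathcal P_m)$.

The first approximation comes from a quantum algorithm, although the resulting learner is classical. Kothari and O'Donnell [14, Theorem 1.1] prove the following. Given a unitary that prepares a finite distribution, and an oracle for a random variable $Z$ on it, $O(n\log(1/\varepsilon))$ quantum queries yield an estimate within $\sqrt{\operatorname{Var}Z}/n$ of $\mathbb EZ$ with probability at least $1-\varepsilon$. The variance need not be known.

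*Proof of Theorem 5(a).* Let $r=\lceil\sqrt m\,\rceil$, and define a polynomial $q$ of degree $r-1$ by

$$q(\sin^2\theta)=\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2.$$

Then $q(0)=1$, and $0\le q(s)\le\min\{1,1/(r\sqrt s)\}$ on $[0,1]$. The class consists of the functions $\pm h_{\mathbf w}$ with $\|\mathbf w\|=1$, where

$$h_{\mathbf w}(\mathbf x)=\cos(\pi m\,\mathbf w^\top\mathbf x)\,q(s),\qquad s=\|\mathbf x\|^2-(\mathbf w^\top\mathbf x)^2.$$

On the diameter through $\mathbf w$, this function alternates between $1$ and $-1$ at $2m+1\ge m+2$ points. So $\mathrm{dist}(h_{\mathbf w},\mathcal P_m)=1$ and $\mathrm{Mom}(m)\ge\frac12$.

Let $Z=x_i/w_i$ with probability $w_i^2$. Then $\mathbb EZ=\mathbf w^\top\mathbf x$ and $\operatorname{Var}Z\le s$. Round the values of $Z$ to a sufficiently fine finite grid, and run the estimator with $n=\lceil\sqrt m/\varepsilon\rceil$. It makes $T=O(n\log(1/\varepsilon))$ queries and returns $\hat a$. The function $g(\mathbf x)=\mathbb E\cos(\pi m\hat a)$ satisfies

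$$|g(\mathbf x)-\cos(\pi m\,\mathbf w^\top\mathbf x)|\le3\varepsilon+\frac{\pi m\sqrt s}{n},$$

where one $\varepsilon$ covers the rounding. Hence

$$|g(\mathbf x)q(s)-h_{\mathbf w}(\mathbf x)|\le3\varepsilon+\frac{\pi m}{rn}\le7\varepsilon.$$

Each matrix entry of the oracle depends on at most one coordinate of $\mathbf x$, and the other gates do not depend on $\mathbf x$. As in the polynomial method [2], each amplitude is thus a finite sum of functions of $T$ coordinates. So $g$ is a finite sum of functions of $2T$ coordinates. Since $q(s)$ has degree less than $2r$ in $\mathbf x$, we get $\mathrm{Att}(2T+2r)\le14\varepsilon$. Rescaling $\varepsilon$ finishes the proof. $\square$

*Proof of Theorem 5(b).* By [6], some multilinear polynomial of degree at most $k$ approximates $\prod_{i\le d}b_i$ on $\{0,1\}^d$ with error $Ce^{-ck^2/d}$. Multilinearity extends this bound to $[0,1]^d$. Substitute $b_i=e^{-(x_i-x_i')^2/\sigma^2}$. It follows that every section $\mathcal K(\cdot,\mathbf x')$ of the kernel is within $Ce^{-ck^2/d}$ of $\mathcal J_k$.

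For $\mu\perp\mathcal J_k$ with $\|\mu\|\le1$, the reproducing property now gives

$$\sup_h\Big(\int h\,d\mu\Big)^2=\iint\mathcal K\,d\mu\,d\mu\le Ce^{-ck^2/d}.$$

This proves the bound on $\mathrm{Att}(k)$.

As $\sigma\to0$, the hypothesis $\mathcal K(\cdot,\mathbf 0)$ falls from $1$ to nearly $0$ over a vanishing distance. Bounded subsets of $\mathcal P_m$ are equicontinuous, so its distance from $\mathcal P_m$ tends to $\frac12$. $\square$

*Proof of Theorem 5(c).* We use the zero-filling estimate of [7]. For a uniformly random set $S$ of size $k$,

$$|h(\mathbf x)-\mathbb E_Sh(\mathbf x_S)|\le\mathbb E\|\mathbf x-\mathbf x_S\|\le\sqrt{1-k/d}.$$

This proves the bound on $\mathrm{Att}(k)$.

For $m\ge d$, put $r=d/(6m)$. A maximal $r$-separated subset of $\mathbb B$ has at least $r^{-d}>(2em/d)^d\ge\dim\mathcal P_m$ points. So it supports a measure $\mu\perp\mathcal P_m$ of norm one. The values $\frac r2\operatorname{sign}\mu(\{\mathbf x\})$ on this set extend to a hypothesis $h$. Then $\mathrm{dist}(h,\mathcal P_m)\ge r/2$, and $\mathrm{Mom}(m)\ge r/4$. $\square$

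## 5 Conclusions and Future Work

For rotation-invariant problems on the ball, the limits of learning from partial examples are governed by moments. The correspondence is exact at zero precision, and it is nearly linear in $k$ for Lipschitz losses at constant precision. For classification with fewer than $c\sqrt d$ attributes it is quadratic up to a logarithm, and it fails when $k\gg\sqrt d$.

We do not know whether the logarithmic factors in Theorems 2 and 4 are needed, or what the best exponent in Theorem 4(b) is. All our results concern unlimited data. It would be interesting to compare attributes with empirical moments at a fixed sample size, and to find an analogue for the smaller symmetry group of $\ell_1$-constrained problems.

## A Proofs

### A.1 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Fix an equivalence class, and consider the payoff $\sum_j\pi_j\mathbb E_{w\sim\rho}\mathcal E_{\mathcal D_j}(w)$ for finitely supported priors $\pi$ on it. This payoff is affine in each argument and continuous in $\rho$, which ranges over a weakly compact convex set. The minimax theorem gives the first claim.

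Under $\mathcal J_k$-equivalent distributions, an algorithm's transcript has the same law. Indeed, each new answer follows the conditional law of one entry of an example given the entries of that example already read. This law is determined by the joint law of the label and $k$ attributes. Hence $\mathrm{Att}(k)\ge\mathrm{Lim}(\mathcal J_k)$.

For the converse, choose a sequence of continuous functions $g_i$, with $|g_i|\le1$, whose expectations determine the equivalence class. We can take each to depend on $y$ and at most $k$ attributes. The map

$$M(\mathcal D)=\big(2^{-i}\mathbb E_{\mathcal D}g_i\big)_i\in\ell_1$$

is weakly continuous and has compact range. Fix $\eta>0$. For each $\rho$, the set

$$Z_\rho=\{\mathcal D:\mathbb E_{w\sim\rho}\mathcal E_{\mathcal D}(w)\ge\mathrm{Lim}(\mathcal J_k)+\eta\}$$

is compact. The complements of the sets $M(Z_\rho)$ form an open cover of the range. So there is an $r>0$ such that every ball of radius $r$ in the range misses some $M(Z_\rho)$.

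Fix a finite $r/4$-net of the range. By estimating finitely many $g_i$, the learner finds a net point within $r$ of $M(\mathcal D)$ with probability at least $1-\eta$. The sample size needed does not depend on $\mathcal D$. The learner then draws its output from the $\rho$ assigned to that point. Since the loss is bounded, letting $\eta\to0$ proves the claim. $\square$

*Proof of Lemma 7.* Let $\mu\perp V$ have norm one. Define $\mathcal D_\pm$ by drawing $\mathbf x$ from $|\mu|$ and setting $y=\pm\frac{d\mu}{d|\mu|}(\mathbf x)$. These distributions are $V$-equivalent, and every hypothesis has loss $\frac12$ under their average. For any $h,h'$,

$$\Phi(\mathcal D_+)\le\tfrac12-\tfrac12\int h\,d\mu,\qquad\Phi(\mathcal D_-)\le\tfrac12+\tfrac12\int h'\,d\mu.$$

So their gap is at least $\frac14\int(h-h')\,d\mu$, which proves the lower bound.

For the upper bound, fix $\mathcal D_0$ in an equivalence class and output its minimizer $h$. If $\mathcal D$ is in the same class and has minimizer $h'$, then

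$$\mathcal E_{\mathcal D}(h)\le\tfrac12\int y(h'-h)\,d(\mathcal D-\mathcal D_0)\le\mathrm{dist}(h-h',V).\qquad\square$$

### A.2 Proof of Lemma 14

Let $\Omega(s)=\mathbb Ee^{isv_1}$ for a uniform unit vector $\mathbf v\in\mathbb R^{d-1}$. If $\theta$ is the angle between $\mathbf x$ and $\boldsymbol\zeta$, then

$$\widehat{A_j\delta_{\mathbf x}}(\boldsymbol\zeta)=e^{i\rho_j\boldsymbol\zeta^\top\mathbf x}\,\Omega\Big(\sqrt{1-\rho_j^2}\,\|\mathbf x\|\,\|\boldsymbol\zeta\|\sin\theta\Big).\tag{6}$$

This expression is symmetric in $\mathbf x$ and $\boldsymbol\zeta$, so $\widehat{A_j\mu}=A_j\hat\mu$. The kernel $A_j$ preserves the uniform measure on each centered sphere, and is thus a contraction in $L^2$ there. This proves $F_{A_j\mu}\le F_\mu$.

For the second bound, put $\alpha=(d-3)/2\ge\lambda$. We use the classical identities [18]

$$\Omega(s)=\Gamma(\alpha+1)(2/s)^\alpha J_\alpha(s)=\prod_i\Big(1-\frac{s^2}{z_i^2}\Big).$$

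Here $|J_\alpha|\le1$, and the positive zeros $z_i$ of $J_\alpha$ satisfy $z_i>\alpha$ and $\sum_iz_i^{-2}=1/(4\alpha+4)$.

For $0<s\le\alpha$, the product gives

$$0\le\Omega(s)\le e^{-s^2/(2d)}\le(\sqrt{d\lambda}/s)^\lambda.$$

For $s\ge\alpha$, Stirling's bound gives

$$|\Omega(s)|\le e\sqrt\alpha\,(2/e)^\alpha(\alpha/s)^\alpha\le Ce^{-\alpha/4}(\alpha/s)^\lambda\le C(\sqrt{d\lambda}/s)^\lambda,$$

where the last step uses $\alpha^{\lambda/2}e^{-\alpha/4}\le\lambda^{\lambda/2}$.

For $j\in I$ we have $1-\rho_j^2\ge1/(8k^2)$. So $\sqrt{1-\rho_j^2}\,\|\mathbf x\|\ge1/(60k)$ on the support of $\mu$. For a uniformly random direction of $\boldsymbol\zeta$, the variable $\sin^2\theta$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law, and

$$\mathbb E\sin^{-2\lambda}\theta=\prod_{i=1}^{\lambda}\Big(1+\frac1{d-1-2i}\Big)\le e.$$

Now (6) gives

$$F_{A_j\delta_{\mathbf x}}(R)\le C(60k\sqrt{d\lambda}/R)^\lambda\le Ce^{-\lambda}(R_0/R)^\lambda.$$

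Integrating against $|\mu|$ with Minkowski's inequality finishes the proof. $\square$

### A.3 Proof of Theorem 4(b)

Put $\varepsilon=\mathrm{Att}(k)+d^{-k}$. We may assume $\varepsilon\le1$. Let $s=\varepsilon^{1/8}$, and let $N$ be the power of two in $[\varepsilon^{-1/4},2\varepsilon^{-1/4})$.

We use Maurey's sampling argument in the following form. If $\nu_1,\dots,\nu_N$ are independent draws from a finite mixture of measures of norm at most one, with mean $\nu$, then

$$\mathbb E\sup_w\Big|L_\nu(w)-\frac1N\sum_iL_{\nu_i}(w)\Big|\le\frac{2\beta}{\sqrt N}\le2\beta s.\tag{7}$$

This follows from symmetrization and Jensen's inequality, since each $\nu_i$ is an average of signed point masses.

*Two distributions.* Let $P,Q$ be $\mathcal P_m$-equivalent and put $\mu=Q-P$. Let $\mathcal I$ be the set of invisible measures of norm at most one. For continuous $f$ on $\mathbb B\times\mathcal Y$, Theorem 12 gives

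$$\int f\,d\mu\le2\sup_y\mathrm{dist}(f(\cdot,y),\mathcal P_m)\le C_1\sup_{\nu\in\mathcal I}\int f\,d\nu+2\varepsilon\|f\|_\infty,$$

with $C_1$ an absolute constant. By separation, $\mu$ lies in the weak* closure of

$$C_1\operatorname{conv}\mathcal I+\{\kappa:\|\kappa\|\le2\varepsilon\}.$$

This set is bounded, and $\{\ell_w\}$ is compact in the uniform norm. So the approximation can be made uniform in $w$. Together with (7), this yields $\nu_1,\dots,\nu_N\in\mathcal I$ such that

$$\sup_w\Big|L_\mu(w)-\frac{C_1}N\sum_iL_{\nu_i}(w)\Big|\le C\beta s.$$

Put $\sigma=\frac1N\sum_i|\nu_i|$. Let $w_0$ and $w_1$ minimize the loss under $P+s\sigma$ and $Q+s\sigma$, respectively. Applying Lemma 8 to $s\nu_i/N$ gives

$$|L_{\nu_i}(w_1)-L_{\nu_i}(w_0)|\le\frac{16N\sqrt\varepsilon}s\le32s.$$

Therefore

$$\mathcal E_{Q+s\sigma}(w_0)\le L_\mu(w_0)-L_\mu(w_1)\le C\beta s.$$

Removing $s\sigma$ changes any excess loss by at most $2s$. So $w_0$ has excess loss at most $C\beta s$ under both $P$ and $Q$, and their gap is at most $C\beta s$.

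*General families.* Given a weighted $\mathcal P_m$-equivalent family, draw $N$ members independently according to the weights. Average them in pairs along a binary tree. By the preceding bound, $\Phi$ of their average exceeds the average of their $\Phi$ values by at most $C\beta s\log_2N$. Taking expectations and using (7), the gap of the original family is at most

$$C\beta s(1+\log_2N)\le C\beta\varepsilon^{1/9}.$$

Lemma 6 completes the proof. $\square$

### A.4 Proof of Corollary 3

By Jackson's theorem, $t_+$ is within $C/k$ of a polynomial of degree $k$ on $[-1,1]$. Since $\|\mathbf a\|_1\le\sqrt d$, Lemma 7 and (1) give the upper bound.

For the lower bound, let $h(\mathbf x)=d^{-1/2}\sum_i(x_i)_+$ and $m=\lfloor\sqrt d/11\rfloor$. We show that $\mathrm{dist}(h,\mathcal P_m)\ge c$ for large $d$. The claim then follows from Lemma 7 and Theorem 2 with a small constant $\delta$. For bounded $d$, the stated range of $k$ is empty once $c$ is small enough.

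*Two distributions on the line.* Let $r=\lceil2\log_2d\rceil$ and $t_0=1/12$. By Chebyshev's extremal inequality, every polynomial $p$ of degree at most $r$ satisfies $|p(t_0^2)|\le11\max_{[1,r^2]}|p|$. So there is a signed measure $\theta$ on $[1,r]$, with $\|\theta\|\le11$, such that $p(t_0^2)=\int p(t^2)\,d\theta$ for all these $p$.

Take the measure $t^{-2}(\delta_{t_0}-\theta)$, add an atom at zero to make its total mass zero, and symmetrize under $t\mapsto-t$. The resulting measure $\gamma$ on $[-r,r]$ annihilates all polynomials of degree at most $r$. It also satisfies

$$\int(1+t^2)\,d|\gamma|\le C,\qquad\int t_+\,d\gamma\ge\tfrac12(12-11)=\tfrac12.$$

Scale the positive and negative parts of $\gamma$ by a small constant, and complete each to a probability measure with an atom at zero. This gives laws $P_0,P_1$ on $[-r,r]$ that share $r$ moments and have second moment at most $\frac18$. Their expectations of $t_+$ differ by at least an absolute constant $c_1>0$.

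*Replacing one coordinate at a time.* Let $p\in\mathcal P_m$ be within $\eta\le1$ of $h$ on $\mathbb B$. Let $\tilde p$ equal $p$ on $\mathbb B$ and zero elsewhere. Take $x_i=t_i/\sqrt d$ with independent $t_i$, and change their laws from $P_0$ to $P_1$ one at a time. In every hybrid, Hoeffding's inequality gives

$$\Pr[\|\mathbf x\|>\tfrac12]\le e^{-d/(32r^4)}=o(1/d).$$

Consider the step that changes $x_i$, and fix the other coordinates with norm at most $\frac12$. As a function of $x_i\in[-\frac12,\frac12]$, the function $\tilde p$ is a polynomial of degree at most $m$ bounded by $2$. By V. Markov's coefficient inequality [17], its $j$th derivative at zero is at most $2(2m)^j$ in absolute value. For $|x_i|\le r/\sqrt d$, its terms of degree above $r$ therefore sum in absolute value to at most

$$2\sum_{j>r}\frac{(2mr/\sqrt d)^j}{j!}\le2\sum_{j>r}2^{-j}\le\frac2{d^2}.$$

The terms of degree at most $r$ have equal expectations under the two laws. So all $d$ steps together change $\mathbb E\tilde p$ by $o(1)$.

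These steps change $\mathbb Eh$ by at least $c_1$. At both ends, $|\mathbb Eh-\mathbb E\tilde p|\le\eta+o(1)$, because $0\le h\le r$ on the support. Hence $\eta\ge c_1/2-o(1)$, as required. $\square$
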